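# SHARP CLUSTER-SIZE CONDITIONS FOR PSEUDO-LIKELIHOOD EQUATIONS WITH LONGITUDINAL DATA

Claude

*Autonomous unpublished manuscript*

We study the pseudo-likelihood equation of Balan and Schiopu-Kratina [*Ann. Statist.* **33** (2005) 522–541] when the number $m$ of measurements per subject may grow with the number $n$ of subjects. For regular designs and unstructured, nondegenerate correlations, under a fourth-moment condition, a consistent root exists if $m=o(n^{2/3})$. It has the classical normal limit if $m=o(n^{1/2})$. Both ranges are optimal. For fixed $m$ and martingale difference residuals, we remove the factor $n^{1/2}$ from the known leverage condition.

*AMS subject classifications.* Primary 62F12; secondary 62J12.

*Key words and phrases.* Generalized estimating equations, large clusters, unstructured correlation, consistency, asymptotic normality.

**1. Introduction.** Longitudinal studies often record many measurements on each subject, and little is usually known about the correlation between them. In the marginal models of Liang and Zeger (1986), only the mean and the variance of each response are specified. With a canonical link,

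$$E(y_{ij})=\mu(x_{ij}^T\beta_0),\qquad \operatorname{Var}(y_{ij})=\dot\mu(x_{ij}^T\beta_0),\qquad i\le n,\ j\le m,$$

where the covariates $x_{ij}\in\mathbb R^p$ are nonrandom. Let $y_i$ and $\mu_i(\beta)$ be the response and mean vectors of subject $i$, and let $X_i$ have rows $x_{ij}^T$. Put $A_i(\beta)=\operatorname{diag}_j\{\dot\mu(x_{ij}^T\beta)\}$ and $e_i(\beta)=A_i(\beta)^{-1/2}\{y_i-\mu_i(\beta)\}$.

Balan and Schiopu-Kratina (2005), referred to below as BSK, estimate $\beta_0$ without a correlation model. They compute the root $\tilde\beta$ of the independence equation $\sum_iX_i^T\{y_i-\mu_i(\beta)\}=0$ and then solve the *pseudo-likelihood equation*

$$\tilde g_n(\beta):=\sum_{i=1}^nX_i^TA_i(\beta)^{1/2}\tilde R^{-1}e_i(\beta)=0,\qquad \tilde R:=\frac1n\sum_{i=1}^ne_i(\tilde\beta)e_i(\tilde\beta)^T. \tag{1}$$

Their main result, Theorem 3, provides a consistent root for fixed $m$. It requires $n^{1/2}\gamma\to0$, where $\gamma$ is the maximal leverage defined in (2) below.

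We replace this requirement by a condition that allows $m$ to grow and reduces to $\gamma\to0$ when $m$ is fixed. For independent subjects and regular designs, under conditions (H) and (M) of Section 2, the results are as follows. The last two also assume that the subjects have comparable correlation matrices.

1. A consistent root exists whenever $m=o(n^{2/3})$. If $m\sim cn^{2/3}$, equation (1) may have no root near $\beta_0$, although $\tilde\beta$ is $\sqrt n$-consistent.
2. If $m=o(n^{1/2})$, estimating the correlation does not affect the normal limit. This fails for exchangeable binary data with $m\sim cn^{1/2}$.
3. For Gaussian and linear-process residuals, the range for the normal limit extends to $m=o(n^{2/3})$. If the correlation matrix also has bounded spectrum, it extends to $m=o(n)$. Neither range can be enlarged.

Xie and Yang (2003) allow large clusters, but their working correlations are nonrandom. Chung and Lumley (2006) give sufficient conditions on the complexity of an estimated working model for large clusters. Wang (2011) lets $p$ grow in (1), with $m$ fixed. Balan, Dumitrescu and Schiopu-Kratina (2008) weight each subject using the preceding subjects only, which preserves the martingale property that (1) lacks. For linear models with large error covariance matrices, Tan, Chiong and Moon (2018) and Bai, Choi and Liao (2019) use regularized weights and sparsity assumptions. We know of no earlier determination of the range of cluster sizes for which (1) has a consistent root.

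The exponent $1/2$ has precedents. If the link is linear and all subjects share one design, the root of (1) is a covariance-adjusted mean of the kind studied by Rao (1967). Portier and Segers (2019) prove a central limit theorem for a closely related estimator with $o(n^{1/2})$ control variates. See also Donald, Imbens and Newey (2003) for growing numbers of moment conditions. The bias caused by estimated weights and skewed errors is known from Altonji and Segal (1996) and Newey and Smith (2004). The existence threshold $n^{2/3}$ arises because this bias interacts with the curvature of the link.

Our proofs combine the leave-one-out identities of random matrix theory [see Bai and Silverstein (2010)] with the Efron–Stein inequality. This gives a bound at fixed values of the two parameters $\beta$ and $\tilde\beta$. We then show that the noise term in (1) is nearly affine in each of them, so that $(p+1)^2$ values control its supremum. For the standard concentration tools we refer to Boucheron, Lugosi and Massart (2013).

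Section 2 treats existence and consistency, first for bounded and then for growing clusters. Section 3 treats the limit distribution. The longer proofs are collected in the Appendix.

We now fix notation. The dimension $p$ is fixed, and $\mu\in C^3(\mathbb R)$ has $\dot\mu>0$. The data may form a triangular array, and the index $n$ is usually omitted. We write $|v|$ for the Euclidean norm, $|v|_F=(v^TFv)^{1/2}$ for a positive definite $F$, and $\|\cdot\|$, $\|\cdot\|_{\rm F}$ for the spectral and Frobenius norms. The letters $c,C$ denote positive constants independent of $n$. Let

$$e_i=e_i(\beta_0),\quad U_i=A_i(\beta_0)^{1/2}X_i,\quad R_i=E(e_ie_i^T),\quad R=\frac1n\sum_iR_i,$$

$$G=\sum_iU_i^TU_i,\quad \gamma=\max_{i,j}x_{ij}^TG^{-1}x_{ij},\quad H=\sum_iU_i^TR^{-1}U_i,\quad g_n=\sum_iU_i^TR^{-1}e_i. \tag{2}$$

We always assume that $G$ and $R$ are invertible and that $(e_i)$ is a martingale difference sequence.

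**2. Asymptotic existence and consistency.** For a sequence $\tau=\tau_n\ge1$, we use the following smoothness condition, of the type introduced by Xie and Yang (2003).

(AH$_\tau$) For each $L>0$ there is a $C_L$ such that, for large $n$, $|\ddot\mu|+|\mu^{(3)}|\le C_L\dot\mu$ at all points $x_{ij}^T\beta$ with $|\beta-\beta_0|_G\le L\tau$.

It always holds for the linear, log and logit links. We also use hypothesis (H) of BSK:

(H) $\lambda_{\min}(R)\ge c$.

Write $\beta=\beta_0+\delta$ and define the diagonal matrices

$$\Gamma_i(\delta)=A_i(\beta)^{1/2}A_i(\beta_0)^{-1/2},\qquad \Lambda_i(\delta)=\Gamma_i(\delta)^{-1}\int_0^1\Gamma_i(t\delta)^2\,dt.$$

Then $e_i(\beta)=\Gamma_i^{-1}e_i-\Lambda_iU_i\delta$. Hence, for any positive definite $Q$,

$$\sum_iX_i^TA_i(\beta)^{1/2}Qe_i(\beta)=\nu(\delta;Q)-J(\delta;Q)\delta, \tag{3}$$

where $\nu=\sum_iU_i^T\Gamma_iQ\Gamma_i^{-1}e_i$ and $J=\sum_iU_i^T\Gamma_iQ\Lambda_iU_i$.

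Suppose that (AH$_\tau$) holds and $\eta:=\tau\gamma^{1/2}\to0$. Parametrize a centered ellipsoid contained in $\{|\delta|_G\le L\tau\}$ linearly by the unit ball. On it $|x_{ij}^T\delta|\le L\eta$, and the first two derivatives of $\log\dot\mu$ are bounded at the points $x_{ij}^T\beta$. Therefore, uniformly in $i$ and on the ellipsoid,

$$\|\Gamma_i^{\pm1}-I\|+\|\Lambda_i-I\|=O(\eta),\qquad \|\partial^l\Gamma_i^{\pm1}\|=O(\eta^l),\quad l=1,2, \tag{4}$$

where $\partial^l$ is any partial derivative of order $l$ on the unit ball.

Put $H_Q=\sum_iU_i^TQU_i$. The matrices $Q^{1/2}U_iH_Q^{-1/2}$, stacked vertically, have orthonormal columns. Also $\|Q^{1/2}DQ^{-1/2}\|\le\operatorname{cond}(Q)^{1/2}\|D\|$ for every $D$, where cond is the condition number. Thus

$$\|H_Q^{-1/2}JH_Q^{-1/2}-I\|\le2t+t^2,\qquad t=C\operatorname{cond}(Q)^{1/2}\eta. \tag{5}$$

LEMMA 1. *Let $F$ be positive definite. If $\|F^{-1/2}JF^{-1/2}-I\|\le1/2$ and $|F^{-1/2}\nu|\le a/2$ on $\{|\delta|_F\le a\}$, then* (3) *has a zero in this set.*

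PROOF. The continuous map $\delta\mapsto J^{-1}\nu$ sends the set into itself. Apply Brouwer's theorem. □

LEMMA 2. *Suppose that $\max_i\|R_i\|=O(\tau^2)$, $\tau^2\gamma\to0$ and* (AH$_\tau$) *holds. Then $\tilde\beta$ exists and is unique with probability tending to one, and $|\tilde\beta-\beta_0|_G=O_P(\tau)$.*

PROOF. For $Q=I$ we have $\nu=\sum_iU_i^Te_i$ and $E|G^{-1/2}\nu|^2\le p\max_i\|R_i\|$. Use (5) and Lemma 1 with $F=G$, $a=L\tau$ and $L$ large. The root is unique because the estimating function is the gradient of a strictly concave function. □

As in BSK, the theorems assert the existence of a sequence of roots $\hat\beta$, meaning that $P(\tilde g_n(\hat\beta)=0)\to1$. In each proof we select a root nearest to $\beta_0$ in the norm to which Lemma 1 is applied.

THEOREM 1. *Let $m$ be bounded.*

(i) *Suppose that $\tilde R$ is invertible with probability tending to one and $\operatorname{cond}(\tilde R)=O_P(\pi)$, where $\pi=\pi_n\ge1$. If $\pi^2\gamma\to0$ and* (AH$_\tau$) *holds with $\tau=\pi^{1/2}$, then* (1) *has a sequence of roots with $|\hat\beta-\beta_0|_G=O_P(\pi^{1/2})$.*

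(ii) *Suppose that* (H) *and* (AH$_1$) *hold, $\gamma\to0$ and $n^{-1}\sum_ie_ie_i^T-R\xrightarrow{P}0$. Then* (i) *applies with $\pi=1$, and*

$$H^{1/2}(\hat\beta-\beta_0)=H^{-1/2}g_n+o_P(1).$$

PROOF. (i) Rescaling the weight does not change the roots, so take $Q=\|\tilde R\|\tilde R^{-1}$. Then $Q\ge I$, $H_Q\ge G$ and $\|Q\|=O_P(\pi)$.

Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the span of the $mp$ vectors $((U_i)_{jl})_{i\le n}$, and put $e_i'=\sum_k\Pi_{ik}e_k$. Then $\nu(0;Q)=\sum_iU_i^TQe_i'$, and the Cauchy–Schwarz inequality gives

$$|H_Q^{-1/2}\nu(0;Q)|^2\le\|Q\|\sum_i|e_i'|^2=O_P(\pi).$$

Here we used $E\sum_i|e_i'|^2=m\operatorname{tr}\Pi\le m^2p$.

Let $u_{ij}^T$ be the $j$th row of $U_i$ and $\Gamma_{ij}$ the $j$th diagonal entry of $\Gamma_i$. We have

$$G^{-1/2}\{\nu(\delta;Q)-\nu(0;Q)\}=\sum_{j,k}Q_{jk}\sum_iG^{-1/2}u_{ij}(\Gamma_{ij}/\Gamma_{ik}-1)e_{ik}.$$

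Since $\sum_i|G^{-1/2}u_{ij}|^2\le p$, (4) and Lemma A.1 show that each inner sum is $O_P((\pi\gamma)^{1/2})$, uniformly for $|\delta|_G\le L\pi^{1/2}$. The whole expression is therefore $O_P(\pi^{3/2}\gamma^{1/2})=o_P(\pi^{1/2})$. In (5), $t=O_P(\pi\gamma^{1/2})=o_P(1)$. For large $L$, Lemma 1 now applies with $F=H_Q$ and $a=L\pi^{1/2}$, with probability as close to one as desired.

(ii) By Lemma 2 and (4), $n^{-1}\sum_i|e_i(\tilde\beta)-e_i|^2=O_P(\gamma+1/n)$. Hence $\tilde R-R\xrightarrow{P}0$, and (H) gives $\tilde R^{-1}-R^{-1}\xrightarrow{P}0$. The estimates in (i) give

$$|\hat\beta-\beta_0-H_Q^{-1}\nu(0;Q)|_G=o_P(1).$$

In this formula we may take $Q=\tilde R^{-1}$. We may then replace $Q$ by $R^{-1}$, because $G$ and $H$ are comparable and each of the $m^2$ vectors $\sum_iG^{-1/2}u_{ij}e_{ik}$ is bounded in $L^2$. □

REMARK 1. When the covariates form a single sequence, $\gamma\lambda_{\min}(G)\ge c$, as one sees by considering $p$ fixed, linearly independent covariates. The roots in Theorem 1 are then consistent. The law of large numbers assumed in (ii) follows from conditions (C1) and (C2) of BSK, by their Proposition 1. Under (H), Theorem 1 thus contains their Theorem 3, with $\gamma\to0$ in place of $n^{1/2}\gamma\to0$. The case where (H) fails is discussed in Examples 1 and 2.

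We turn to clusters of unbounded size. Define

$$z_i=R^{-1/2}e_i,\qquad \lambda=\lambda_{\max}(R)\in[1,m],\qquad d=m\gamma+\frac1n,$$

$$\kappa=1+\max_i\sup_{\|B\|_{\rm F}\le1}\operatorname{Var}(z_i^TBz_i),\qquad \rho=\Big(\frac{m\kappa}{n}\Big)^{1/2},\qquad r=1+\rho.$$

We impose a moment condition and a growth condition.

(M) For a constant $K$ and all $i$, $E(z_iz_i^T)\le KI$ and $E(|z_i|^2z_iz_i^T)\le KmI$.

(C) $m\lambda^{1/2}d\to0$ and $m\min(\kappa,\log n)/n\to0$.

REMARK 2. Condition (M) holds if $E(v^Te_i)^4\le C(v^TRv)^2$ for all $v$ and $i$. Under (H), it also holds if $R_i\le CR$ and $|e_{ij}|\le C$. In particular, it covers all binary data with a common correlation matrix satisfying (H) and with means bounded away from 0 and 1.

Since $E(z_i^TBz_i)^2\le E(|z_i|^2|Bz_i|^2)$, condition (M) implies $\kappa\le1+Km$. If the $e_i$ are obtained by a common linear map from vectors of independent standardized variables with bounded fourth moments, then $\kappa=O(1)$.

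Under (M) and (C), the bounds $\kappa\le Cm$ and $\lambda\le m$ give

$$r^2\le C(1+m^2d),\qquad \chi:=\lambda d(1+m^2d)\to0,\qquad mr^2\lambda\gamma\le C\chi. \tag{6}$$

The following propositions are proved in Appendix A.2. The first measures the effect of computing the weights and the score from the same residuals.

PROPOSITION 1. *Let the subjects be independent and assume* (M) *and* (C). *Let $T_i,T_i'$ be nonrandom $m\times m$ matrices and $\alpha_i,w_i$ nonrandom vectors. With $a^2=\sum_i|\alpha_i|^2$, suppose that*

$$\max_i\|T_i-I\|\to0,\quad \|T_i'\|\le2,\quad \sum_i|w_i|^2\le4,\quad a^2\le K'm,\quad ma/n\to0.$$

*Put $\zeta_i=T_iz_i-\alpha_i$, $\xi_i=T_i'z_i$, $S=n^{-1}\sum_i\zeta_i\zeta_i^T$ and $N=\sum_i\xi_iw_i^T$. Then $P(S\ge I/4)\to1$ and*

$$\operatorname{tr}\{(S^{-1}-I)N\}=f+o_P(1),\qquad Ef^2\le C\rho^2+o(1),$$

*where $C$ depends only on $K$ and $K'$.*

The second makes this estimate uniform. Let $\hat R(b)=n^{-1}\sum_ie_i(\beta_0+b)e_i(\beta_0+b)^T$, so that $\tilde R=\hat R(\tilde\beta-\beta_0)$.

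PROPOSITION 2. *Let the subjects be independent. Assume* (H), (M), (C) *and* (AH$_\tau$) *with $\tau=r\lambda^{1/2}$. Fix $L_0,L>0$ and put $\mathcal B=\{|b|_G\le L_0\lambda^{1/2}\}$ and $\mathcal D=\{|\delta|_H\le Lr\}$. With probability tending to one, $\hat R(b)$ is invertible for all $b\in\mathcal B$. Moreover,*

$$\sup_{\mathcal D\times\mathcal B}\|H^{-1/2}J(\delta;\hat R(b)^{-1})H^{-1/2}-I\|=o_P(1), \tag{7}$$

$$\sup_{\mathcal D\times\mathcal B}|H^{-1/2}\{\nu(\delta;\hat R(b)^{-1})-g_n\}|\le Y_n+o_P(r), \tag{8}$$

*where $EY_n^2\le C_0\rho^2+o(1)$ and $C_0$ does not depend on $L$.*

We can now prove the central result of the article.

THEOREM 2. *Let the subjects be independent. Assume* (H), (M), (C) *and* (AH$_\tau$) *with $\tau=r\lambda^{1/2}$. Then $\tilde R$ is invertible with probability tending to one, and* (1) *has a sequence of roots such that*

$$H^{1/2}(\hat\beta-\beta_0)=H^{-1/2}g_n+O_P\big((m\kappa/n)^{1/2}\big)+o_P(1). \tag{9}$$

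*In particular, $\hat\beta\xrightarrow{P}\beta_0$ if $\lambda_{\min}(H)/(1+m\kappa/n)\to\infty$.*

PROOF. Fix $\varepsilon>0$. By (M), $\|R_i\|\le K\lambda$ and $E|H^{-1/2}g_n|^2\le Kp$. Using (6) and Lemma 2, choose $L_0$ so that $P(\tilde\beta-\beta_0\in\mathcal B)>1-\varepsilon$ for large $n$. Because $C_0$ does not depend on $L$, we can next choose $L$ so that

$$P(|H^{-1/2}g_n|+Y_n>Lr/4)<\varepsilon$$

for large $n$. By (7), (8) and Lemma 1, with probability at least $1-3\varepsilon$ there is a root with $\hat\beta-\beta_0\in\mathcal D$. It satisfies $\hat\beta-\beta_0=J^{-1}\nu$, so on this event

$$|H^{1/2}(\hat\beta-\beta_0)-H^{-1/2}g_n|\le Y_n+o_P(r).$$

Since $\varepsilon$ is arbitrary, (9) follows. It implies $|\hat\beta-\beta_0|^2=O_P(r^2/\lambda_{\min}(H))$. □

Call the design *regular* if $|x_{ij}|\le C$ and $\sum_iX_i^TX_i\ge cnmI$. In that case $d=O(1/n)$ and $H\ge G/\lambda\ge(cnm/\lambda)I$. The first part of (C) becomes $m\lambda^{1/2}=o(n)$. Condition (AH$_\tau$) in Theorem 2 then holds for every link, since (6) confines the points $x_{ij}^T\beta$ to a compact set. Using $\lambda\le m$ and $\kappa\le Cm$, we obtain the following.

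COROLLARY 1. *Let the design be regular and the subjects independent, and assume* (H) *and* (M). *If $m=o(n^{2/3})$, then* (1) *has a sequence of roots with*

$$|\hat\beta-\beta_0|=O_P(n^{-1/2}+m/n).$$

This range cannot be extended, as the next theorem shows. Its proof is in Appendix A.3.

THEOREM 3. *For each $c_*>0$ there is a model with log link, $p=1$, a regular design, i.i.d. subjects satisfying* (H) *and* (M), *and $m\sim c_*n^{2/3}$, with the following property. For every sequence $\varepsilon_n\to0$,*

$$P\big(\tilde R\text{ is invertible and }\tilde g_n(\beta)<0\text{ whenever }|\beta-\beta_0|\le\varepsilon_n\big)\to1.$$

*Thus* (1) *has no consistent sequence of roots, although $\tilde\beta-\beta_0=O_P(n^{-1/2})$.*

We close the section with two examples concerning Theorem 1(i). For even $m$, write $\mathbf 1=(1,\dots,1)^T$ and $\mathbf s=(1,\dots,1,-1,\dots,-1)^T$, with $m/2$ entries of each sign.

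EXAMPLE 1. The condition $\pi^2\gamma\to0$ cannot be weakened to $\pi^2\gamma=O(1)$. Take the log link, $m=2$, $p=1$, $\beta_0=0$, $k=\lfloor n^{1/2}\rfloor$ and $h=(k/n)^{1/2}$. Let the $\xi_i$ be independent symmetric signs. Put $X_i=\mathbf 1$, $e_i=\xi_i\mathbf 1$ for $i\le k$, and $X_i=\mathbf s+h\mathbf 1$, $e_i=\xi_i\mathbf s$ for $i>k$. Then $\gamma\asymp1/n$. We show in Appendix A.3 that $\operatorname{cond}(\tilde R)=O_P(n^{1/2})$ and that there is no consistent sequence of roots.

EXAMPLE 2. Theorem 3 of BSK is stated without (H), with conditions on $E\tilde R$ rather than on $\tilde R$. In that generality it does not hold. Take the linear link, $m=2$, $p=1$, $\beta_0=0$, $X_1=\mathbf s$ and $X_i=\mathbf 1$ for $i\ge2$. Let $e_i=\xi_i\mathbf 1+\upsilon_i\mathbf s$, with all the variables independent. Here $\upsilon_i$ equals $\pm\frac12i^{9/10}$ with probability $\frac12i^{-2}$ each and is zero otherwise, and $\xi_i\sim N(0,1-\frac14i^{-1/5})$.

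The moments of order $20/9$ are bounded, and $\tilde\beta=n^{-1}(\upsilon_1+\sum_{i\ge2}\xi_i)$. In the basis $(\mathbf 1,\mathbf s)$, the matrix $E\tilde R$ is diagonal, with entries of orders $1$ and $n^{-1/5}$. In the notation of BSK, $\pi_n\asymp\tilde\tau_n\asymp n^{1/5}$, $H_n\asymp n$ and $\tilde\gamma_n\asymp n^{-4/5}$. All their conditions are therefore met.

Almost surely only finitely many $\upsilon_i$ are nonzero. With $T=\sum_{i\ge1}\upsilon_i^2$, we get $\tilde R_{11}\to1$, $n\tilde R_{22}\to T$ and $\tilde R_{12}=O(1/n)$. Hence $Q=\tilde R^{-1}$ has $Q_{11}\to1$, $Q_{22}\sim n/T$ and $Q_{12}=O(1)$. The unique root of (1) is

$$\hat\beta=\frac{Q_{22}\upsilon_1+Q_{12}\xi_1+\sum_{i=2}^n(Q_{11}\xi_i+Q_{12}\upsilon_i)}{Q_{22}+(n-1)Q_{11}}\longrightarrow\frac{\upsilon_1}{1+T}\ne0\quad\text{a.s.}$$

The step that needs (H) is the passage from convergence of $\tilde R$ to convergence of its inverse, in the proof of their Proposition 3.

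**3. Asymptotic normality.** Let $M=\operatorname{Cov}(g_n)$ and $W_i=R^{-1/2}U_iH^{-1/2}$, so that $\sum_iW_i^TW_i=I$. We add one condition:

(N) $M\ge cH$ and $\kappa\max_i\|W_i\|^2\to0$.

THEOREM 4. *Suppose that the conditions of Theorem* 2 *and* (N) *hold, and that $m\kappa=o(n)$. Then*

$$M^{-1/2}H(\hat\beta-\beta_0)\xrightarrow{d}N(0,I). \tag{10}$$

PROOF. Since $\|M^{-1/2}H^{1/2}\|\le C$, (9) shows that the left side equals $M^{-1/2}g_n+o_P(1)$. For a unit vector $u$, write $u^TM^{-1/2}g_n=\sum_iw_i^Tz_i$ with $w_i=W_iH^{1/2}M^{-1/2}u$. This sum has variance one, and

$$\sum_iE(w_i^Tz_i)^4\le(\kappa+K^2)\sum_i|w_i|^4\le C\kappa\max_i\|W_i\|^2\to0.$$

Lyapunov's theorem and the Cramér–Wold device complete the proof. □

For a regular design, $\|W_i\|^2\le C\lambda/n\le Cm/n$. Also, $R_i\ge cR$ for all $i$ implies $M\ge cH$. This gives:

COROLLARY 2. *Let the design be regular and the subjects independent. Assume* (H), (M) *and $R_i\ge cR$ for all $i$. Then* (10) *holds if $m(\kappa+\lambda^{1/2})=o(n)$. In particular, it holds in each of these cases:*

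(a) $m=o(n^{1/2})$;

(b) $\kappa=O(1)$ *and* $m=o(n^{2/3})$;

(c) $\kappa=O(1)$, $\lambda=O(1)$ *and* $m=o(n)$.

REMARK 3. If $R_i=R$ for all $i$, then $M=H$. Put $\hat H=\sum_iX_i^TA_i(\hat\beta)^{1/2}\tilde R^{-1}A_i(\hat\beta)^{1/2}X_i$. The proof of (7), with $\Gamma_i$ in place of $\Lambda_i$, gives $H^{-1/2}\hat HH^{-1/2}\xrightarrow{P}I$. Under the conditions of Theorem 4, $(\hat\beta-\beta_0)^T\hat H(\hat\beta-\beta_0)$ is then asymptotically $\chi_p^2$.

REMARK 4. For bounded $m$ and martingale difference residuals, Theorem 1(ii) yields (10) whenever $M\ge cH$ and $M^{-1/2}g_n\xrightarrow{d}N(0,I)$. So the factor $n^{1/2}$ in the leverage condition is not needed for asymptotic normality either.

To show that (a)–(c) are optimal, take $p=1$, $X_i=x$ for all $i$, and the linear link. Write $y_i=t_ix+y_i'$, with $y_i'$ in a fixed complement of $x$. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the column space of the matrix with rows $y_i'$, and let $\iota=(1,\dots,1)^T\in\mathbb R^n$. Block inversion of $\tilde R$ gives

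$$\hat\beta=\bar t-n^{-1}(t-\tilde\beta\iota)^T\Pi\iota,\qquad t=(t_1,\dots,t_n)^T. \tag{11}$$

Suppose that the $y_i'$ are independent and symmetric. Multiplying them by independent signs shows that $\iota^T\Pi\iota-\operatorname{tr}\Pi$ has mean zero and variance at most $2m$. When $\tilde R$ is invertible, $\operatorname{tr}\Pi=m-1$. So, as $m\to\infty$,

$$\iota^T\Pi\iota=m\{1+o_P(1)\}. \tag{12}$$

EXAMPLE 3. Let $y_i=\xi_ib_i$, where $\xi_i$ is Bernoulli$(1/2)$ and $b_i$ is uniform on the binary vectors with $m/2$ ones, all independent. Use the logit link and $x=\mathbf 1$, so that $\mu(\beta_0)=1/4$. The correlation matrix is exchangeable, with eigenvalues $m/3$ and $2m/\{3(m-1)\}$. Thus (H) and (M) hold, and $M=H=9n/16$.

Since $A_i(\beta)$ is a multiple of $I$, formula (11) holds with $\mu(\hat\beta)$ and $\mu(\tilde\beta)=\bar t$ in place of $\hat\beta$ and $\tilde\beta$. Here $t_i=\xi_i/2$ and $y_i'=\xi_i(b_i-\mathbf 1/2)$. The coordinates of $\Pi\iota$ vanish where $\xi_i=0$, so

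$$\mu(\hat\beta)=\bar t-(1/2-\bar t)\,\iota^T\Pi\iota/n.$$

If $m/n^{1/2}\to c_*\in(0,\infty)$, then (12) and the delta method give $H^{1/2}(\hat\beta-\beta_0)\xrightarrow{d}N(-c_*,1)$. Hence (a) is optimal.

EXAMPLE 4. Take the linear link, $x=(\mathbf 1+\mathbf s)/2$ and i.i.d. Gaussian residuals with $R=(1-\varrho)I+\varrho\mathbf 1\mathbf 1^T$, $0\le\varrho\le1/2$. Then $\kappa=3$ and $\lambda=1+(m-1)\varrho$. Choose the complement $\{v:v^TR^{-1}x=0\}$. The vector $t$ is then independent of the $y_i'$, and hence of $\Pi$ and $\tilde\beta-\bar t$. Also $\operatorname{Var}(t_i)=n/H$. Rewrite (11) as

$$\hat\beta-\beta_0=(\bar t-\beta_0)-n^{-1}(t-\bar t\iota)^T\Pi\iota+\theta(\tilde\beta-\bar t),\qquad\theta=\iota^T\Pi\iota/n.$$

Given the $y_i'$, the first two terms are independent centered normal variables, with variances $1/H$ and $\theta(1-\theta)/H$. The variable $\tilde\beta-\bar t$ is centered normal, with

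$$H\operatorname{Var}(\tilde\beta-\bar t)=\frac{(x^TRx)(x^TR^{-1}x)}{|x|^4}-1=\frac{(\lambda-1+\varrho)^2}{4\lambda(1-\varrho)}.$$

If $\lambda\to\infty$ and $m^2\lambda/\{4(1-\varrho)n^2\}\to c_*\in(0,\infty)$, the limit in (10) becomes $N(0,1+c_*)$. If $\varrho=0$ and $m/n\to c_*\in(0,1)$, it becomes $N(0,1+c_*-c_*^2)$. Thus (b) and (c) are optimal, and the condition $m\lambda^{1/2}=o(n)$ is needed for (10) at the intermediate orders of $\lambda$ as well.

REMARK 5. For the existence of a consistent root, Theorem 3 shows optimality in the worst case $\lambda\asymp m$. We do not claim that (C) is necessary for existence at smaller orders of $\lambda$. We have also not extended Theorem 2 to dependent subjects.

## APPENDIX

**A.1.** The following maximal inequality combines two classical facts and needs only second moments.

LEMMA A.1. *Let $(\zeta_i)$ be square integrable martingale differences in $\mathbb R^k$. Let $c_i$ be nonrandom $C^1$ maps from the closed unit ball of $\mathbb R^p$ to $\mathbb R^k$, with $c_i(0)=0$ and first partial derivatives of norm at most $a_i$. Then*

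$$E\sup_{|u|\le1}\Big|\sum_ic_i(u)^T\zeta_i\Big|^2\le C_p\sum_ia_i^2E|\zeta_i|^2.$$

PROOF. Let $q=p+1$. If $f(0)=0$, Morrey's inequality on the ball gives $\sup|f|\le C_p\sum_l\|\partial_lf\|_{L^q}$. The space $L^q$ has martingale type 2; that is, $E\|\sum_if_i\|_{L^q}^2\le C_q\sum_iE\|f_i\|_{L^q}^2$ for $L^q$-valued martingale differences [Pisier (1975)]. Apply this to $f_i=(\partial_lc_i)^T\zeta_i$. □

**A.2.**

PROOF OF PROPOSITION 1. Since $\kappa\ge1$, we have $m=o(n)$ and $m/n\le\rho^2$. Put $S_k=S-\zeta_k\zeta_k^T/n$ and $\Omega_k=\{S_k\ge I/4\}$.

*Step 1: $\max_kP(\Omega_k^c)=O(n^{-A})$ for every $A$.* Let $v_i=T_iz_i$ and $V=n^{-1}\sum_{i\ne k}v_iv_i^T$. Then $\|EV-I\|\to0$ uniformly in $k$, and

$$\lambda_{\min}(S_k)^{1/2}\ge\lambda_{\min}(V)^{1/2}-a/\sqrt n.$$

As $a^2/n\to0$, it suffices to bound $P(\lambda_{\min}(V)<1/2)$.

Theorem 1.4 of Tropp (2012) states that independent, centered, symmetric $m\times m$ matrices $\Xi_i$ with $\lambda_{\max}(\Xi_i)\le b$ satisfy

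$$P\Big(\lambda_{\max}\Big(\sum_i\Xi_i\Big)\ge t\Big)\le m\exp\Big\{-\frac{t^2/2}{\|\sum_iE\Xi_i^2\|+bt/3}\Big\}.$$

Take $\Xi_i=\{E(v_iv_i^T)-v_iv_i^T\}/n$ and $t=1/4$. By (M) we obtain the bound $m\exp(-cn/m)$. By (C), this suffices for those $n$ with $\kappa\ge\log n$.

For the other $n$ we have $\kappa<\log n$ and $\rho\to0$. We use truncation, in the spirit of Koltchinskii and Mendelson (2015). For a unit vector $u$, $E(u^Tv_i)^4\le C\kappa$. So, with $\phi(t)=\min(t^2,D\kappa)$ and $D$ a large constant, $E\phi(u^Tv_i)\ge E(u^Tv_i)^2-1/8$. The function $\phi$ has Lipschitz constant $2(D\kappa)^{1/2}$. Symmetrization and contraction give

$$E\sup_{|u|=1}\Big|\frac1n\sum_{i\ne k}\{\phi(u^Tv_i)-E\phi(u^Tv_i)\}\Big|\le C(\kappa m/n)^{1/2}\to0.$$

By the bounded differences inequality, the supremum exceeds its mean by $1/8$ with probability at most $\exp(-cn/\kappa^2)\le\exp(-cn/\log^2n)$. Outside this event $\lambda_{\min}(V)\ge3/4-o(1)$. This completes Step 1.

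*Step 2: leave-one-out identities.* Put

$$Q=(S+I/n)^{-1},\qquad Q_k=(S_k+I/n)^{-1},\qquad f=\operatorname{tr}\{(Q-I)N\}.$$

We have $E\|N\|_{\rm F}^2\le Cm$, and $\|S^{-1}-Q\|_{\rm F}\le16\sqrt m/n$ when $S\ge I/4$. Hence $\operatorname{tr}\{(S^{-1}-I)N\}=f+O_P(m/n)$.

Let $E_k$, $\operatorname{Var}_k$ and $\operatorname{sd}_k$ refer to integration over $z_k$ alone. Then

$$Ef=\sum_kE\,E_k\{w_k^T(Q-I)\xi_k\},\qquad \operatorname{Var}f\le\sum_kE\operatorname{Var}_kf,$$

the latter by the Efron–Stein inequality. Since $\|Q\|\le n$ and $E|z_i|^4\le Km^2$, the fourth moment of $\sum_i|w_i^T(Q-I)\xi_i|$ is bounded by a power of $n$. The event $\Omega_k$ does not involve $z_k$. By Step 1 and the Cauchy–Schwarz inequality, restricting the $k$th term of either sum to $\Omega_k$ changes that sum by $o(1)$.

We therefore work on $\Omega_k$, where $\|Q_k\|\le4$. Put

$$q=\zeta_k^TQ_k\zeta_k,\qquad\theta=\frac{\zeta_k^TQ_k\xi_k}{n+q},\qquad N_k=N-\xi_kw_k^T,\qquad B=Q_kN_kQ_k.$$

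The identity $Q=Q_k-Q_k\zeta_k\zeta_k^TQ_k/(n+q)$ yields

$$w_k^T(Q-I)\xi_k=w_k^T(Q_k-I)\xi_k-(w_k^TQ_kv_k)\theta+(w_k^TQ_k\alpha_k)\theta, \tag{13}$$

$$f=\operatorname{tr}\{(Q_k-I)N_k\}-\frac{\zeta_k^TB\zeta_k}{n+q}+w_k^T(Q-I)\xi_k. \tag{14}$$

By the definition of $\kappa$ and the bound $|\alpha_k|^2\le K'm$, both $q$ and $\zeta_k^TQ_k\xi_k$ have conditional variance at most $C\kappa m$. Also $E_k|\zeta_k^TQ_k\xi_k|\le Cm$. For any square integrable $X$, comparing $X/(n+q)$ with $E_kX/(n+E_kq)$ gives

$$\operatorname{sd}_k\Big(\frac X{n+q}\Big)\le\frac{\operatorname{sd}_kX}{n}+\frac{C|E_kX|(\kappa m)^{1/2}}{n^2}. \tag{15}$$

Consequently,

$$E_k|\theta|\le\frac{Cm}n,\qquad\operatorname{sd}_k\theta\le\frac{C(\kappa m)^{1/2}}n,\qquad|\theta|\le\frac{2q^{1/2}|\xi_k|}{n+q}\le\frac{2|z_k|}{\sqrt n}. \tag{16}$$

*Step 3: the mean.* The first term of (13) is centered. The conditional mean of the second is a covariance, because $E_kv_k=0$. By (16) and the Cauchy–Schwarz inequality,

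$$|Ef|\le C\sum_k|w_k|\,\frac{(\kappa m)^{1/2}+m|\alpha_k|}{n}+o(1)\le C\rho+\frac{Cma}n+o(1)=C\rho+o(1).$$

*Step 4: the variance.* The first term of (14) does not involve $z_k$. For the second, note that

$$\operatorname{Var}_k(\zeta_k^TB\zeta_k)\le C(\kappa+|\alpha_k|^2)\|B\|_{\rm F}^2,\qquad|E_k\zeta_k^TB\zeta_k|^2\le C(m+|\alpha_k|^4)\|B\|_{\rm F}^2,$$

and $E(1_{\Omega_k}\|B\|_{\rm F}^2)\le Cm$. By (15), the total contribution of this term is at most

$$Cm\Big\{\frac{n\kappa+a^2}{n^2}+\frac{(nm+a^4)\kappa m}{n^4}\Big\}\le C\rho^2.$$

It remains to treat the three terms of (13). By (16) and (M), the second has conditional second moment at most $Cm|w_k|^2/n$. The third has conditional variance at most $C|w_k|^2a^2\kappa m/n^2$. Both bounds sum to at most $C\rho^2$.

The first term has conditional variance at most

$$C|(Q_k-I)w_k|^2\le C|(S_k+I/n-I)w_k|^2.$$

Now $\|ES_k-I\|\to0$ uniformly in $k$. For a unit vector $u$, (M) gives

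$$E|(S_k-ES_k)u|^2\le\frac1{n^2}\sum_iE\{|\zeta_i|^2(u^T\zeta_i)^2\}\le\frac{C(nm+ma^2+a^4)}{n^2}\to0.$$

These terms therefore sum to $o(1)$. Hence $\operatorname{Var}f\le C\rho^2+o(1)$. □

PROOF OF PROPOSITION 2. Put $\eta=r(\lambda\gamma)^{1/2}$, $\eta_0=(\lambda\gamma)^{1/2}$ and $\epsilon=(\lambda d)^{1/2}$. Since $G\le\lambda H$, (4) holds on $\mathcal D$. It holds on $\mathcal B$ with $\eta_0$ in place of $\eta$. For a matrix $D$, write $D^\sharp=R^{-1/2}DR^{1/2}$. By (H) and (6), uniformly on $\mathcal B\cup\mathcal D$,

$$\|(\Gamma_i^{\pm1})^\sharp-I\|+\|\Lambda_i^\sharp-I\|=O(\lambda^{1/2}\eta)=o(1). \tag{17}$$

Let $S(b)=R^{-1/2}\hat R(b)R^{-1/2}$ and $S_0=S(0)$. By Proposition 1, we may work on the event $S_0\ge I/4$.

*Step 1: dependence on $b$.* Write $S(b)=(Z+\Delta)^T(Z+\Delta)$, where the rows of $Z$ and $\Delta=\Delta(b)$ are

$$n^{-1/2}z_i\qquad\text{and}\qquad n^{-1/2}R^{-1/2}\{(\Gamma_i(b)^{-1}-I)e_i-\Lambda_i(b)U_ib\}.$$

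We have $\sum_i|e_i|^2=O_P(nm)$ and $\sum_i|U_ib|^2\le L_0^2\lambda$. By (4), uniformly on $\mathcal B$, $\|\Delta\|_{\rm F}=O_P(\epsilon)$. Likewise, $\Delta$ differs from its linear Taylor term by $O_P(\eta_0\epsilon)=O_P(\epsilon^2)$ in Frobenius norm.

The matrix $Z_1=ZS_0^{-1/2}$ has orthonormal columns. With $\Delta_1=\Delta S_0^{-1/2}$,

$$S(b)=S_0^{1/2}(I+Z_1^T\Delta_1+\Delta_1^TZ_1+\Delta_1^T\Delta_1)S_0^{1/2}.$$

Since $\epsilon\to0$, a Neumann expansion proves the invertibility claim. It also gives a random affine map $\mathcal A$ such that

$$\sup_{\mathcal B}\|S(b)^{-1}-S_0^{-1}\|_{\rm F}=O_P(\epsilon),\qquad\sup_{\mathcal B}\|S(b)^{-1}-\mathcal A(b)\|_{\rm F}=O_P(\epsilon^2). \tag{18}$$

By (M), for every nonrandom $w$,

$$E|(S_0-I)w|^2\le Km|w|^2/n,\qquad|(S_0^{-1}-I)w|\le4|(S_0-I)w|. \tag{19}$$

Summing over an orthonormal basis and using (18), we find

$$\sup_{\mathcal B}\|S(b)^{-1}-I\|_{\rm F}=O_P(md^{1/2}). \tag{20}$$

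Now $H^{-1/2}JH^{-1/2}=\sum_i(\Gamma_i^\sharp W_i)^TS(b)^{-1}\Lambda_i^\sharp W_i$. By (17) and (18), this equals $\sum_iW_i^TS_0^{-1}W_i+o_P(1)$ uniformly. Applying (19) to the columns of the $W_i$ proves (7).

*Step 2: fixed points.* Fix a unit vector $u\in\mathbb R^p$ and put $v_i=U_iH^{-1/2}u$. Then $\sum_i|R^{-1/2}v_i|^2=1$ and $\sum_i|v_i|^2\le\lambda$. Define

$$N(\delta)=R^{-1/2}\Big\{\sum_i\Gamma_i(\delta)^{-1}e_iv_i^T\Gamma_i(\delta)\Big\}R^{-1/2}.$$

The component in direction $u$ of the vector in (8) is

$$\Phi(\delta,b)=\operatorname{tr}\{S(b)^{-1}N(\delta)\}-\operatorname{tr}N(0).$$

Let $\delta\in\mathcal D$ and $b\in\mathcal B$ be nonrandom. By (17) and (M), $\operatorname{tr}N(\delta)-\operatorname{tr}N(0)$ is centered with variance $o(1)$. Apply Proposition 1 with

$$T_i=(\Gamma_i(b)^{-1})^\sharp,\quad\alpha_i=R^{-1/2}\Lambda_i(b)U_ib,\quad T_i'=(\Gamma_i(\delta)^{-1})^\sharp,\quad w_i=\Gamma_i(\delta)^\sharp R^{-1/2}v_i.$$

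For large $n$ its hypotheses follow from (17), (C) and the bound $a^2\le CL_0^2\lambda$. We obtain

$$\Phi(\delta,b)=f_{\delta,b}+o_P(1),\qquad Ef_{\delta,b}^2\le C\rho^2+o(1), \tag{21}$$

with $C$ independent of $L$. Moreover, $\|N(\delta)\|_{\rm F}=O_P(m^{1/2})$.

*Step 3: dependence on $\delta$.* Let $\mathcal E(\delta)$ be $N(\delta)$ minus its first-order Taylor polynomial at zero. The $(k,j)$ entry of the matrix in braces is $\sum_iv_{ij}e_{ik}\Gamma_{ij}/\Gamma_{ik}$. Apply Lemma A.1 to its first partial derivatives on the unit ball, minus their values at zero. By (4), the expected squared supremum of its Taylor remainder is at most $C\eta^4\sum_iv_{ij}^2$.

The same argument applies to $\operatorname{tr}N(\delta)=\sum_i(\Gamma_i^{-1}R^{-1}\Gamma_iv_i)^Te_i$, whose coefficient vectors have second derivatives of norm $O(\eta^2|v_i|)$. Summing the entrywise bounds over $j,k$ and using (H), we get

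$$E\sup_{\mathcal D}\|\mathcal E\|_{\rm F}^2+E\sup_{\mathcal D}|\operatorname{tr}\mathcal E|^2\le C\eta^4m\lambda\le C\eta^4m^2.$$

For each $b$, the function $\Phi(\cdot,b)$ differs from an affine function by $\operatorname{tr}\mathcal E+\operatorname{tr}\{(S(b)^{-1}-I)\mathcal E\}$. By (20) and (6), this difference is, uniformly on $\mathcal D\times\mathcal B$,

$$O_P\{(1+md^{1/2})m\eta^2\}=O_P\{(1+md^{1/2})r^2\lambda d\}=O_P(r\chi)=o_P(r). \tag{22}$$

*Step 4: interpolation.* Call the center of an ellipsoid and the endpoints of $p$ principal semiaxes its *nodes*. An affine function on the ellipsoid is bounded by $1+2\sqrt p$ times its largest absolute value at the nodes. Hence, if $\psi$ is uniformly within $t$ of an affine function,

$$\sup|\psi|\le C_p\big(t+\max_{\rm nodes}|\psi|\big).$$

Apply this first in $\delta$, using (22). Then apply it in $b$, for each node $\delta$ of $\mathcal D$. By (18), the error in this second application is $O_P(m^{1/2}\lambda d)$. This is $o_P(1)$ because $m^{1/2}\lambda\le m\lambda^{1/2}$.

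Thus $\sup|\Phi|$ is at most $C_p^2$ times its maximum over $(p+1)^2$ nonrandom pairs of nodes, plus $o_P(r)$. Use (21) at these pairs and let $u$ run through an orthonormal basis. This proves (8). □

**A.3.**

PROOF OF THEOREM 3. Take $m$ even with $m\sim c_*n^{2/3}$, and put $h=m/(5n)$. Then $mh^2\to c_*^3/25$ and $n^{-1/2}=o(h)$. Let $\beta_0=0$, $X_i=x:=\mathbf s+h\mathbf 1$ and $\mathcal V=\operatorname{span}(\mathbf s,\mathbf 1)$. Define i.i.d. responses $y_i=\mathbf 1+e_i$ by

$$e_i=\tfrac12\xi_i\mathbf s+\upsilon_ih\mathbf 1+\sigma1_{\{\xi_i=1\}}\omega_i,\qquad\upsilon_i=2^{-1/2}\xi_i'1_{\{\xi_i=-1\}}.$$

Here $\xi_i,\xi_i'$ are symmetric signs and $\omega_i$ is standard Gaussian in $\mathcal V^\perp$, all independent. Choose $\sigma$ so that $(1+h^2)/4+\sigma^2(1-2/m)/2=1$. Each response then has mean and variance one, as the log link requires.

The eigenvalues of $R$ are $m/4$, $mh^2/4$ and $\sigma^2/2\to3/4$, so (H) holds. Every $v^Te_i$ is a sum of three uncorrelated terms, each with $L^4$ norm at most a constant times its $L^2$ norm. Hence (M) holds by Remark 2. Lemma 2 with $\tau=m^{1/2}$ gives $\tilde\beta=O_P(n^{-1/2})=o_P(h)$.

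Put $D(\beta)=\operatorname{diag}_j(e^{-x_j\beta/2})$. With $\sinh$ acting coordinatewise and a bar denoting the average over subjects,

$$e_i(\beta)=D(\beta)e_i-2\sinh(x\beta/2),\qquad\tilde g_n(\beta)=n\{D(-\beta)x\}^T\tilde R^{-1}\bar e(\beta).$$

The last expression is unchanged if one invertible linear map is applied to $D(-\beta)x$ and to all the residuals. We use the basis $(\mathbf s,h\mathbf 1)$ in $\mathcal V$ and an orthonormal basis in $\mathcal V^\perp$. Both subspaces are invariant under $D(\beta)$, which acts on $\mathcal V$ as

$$e^{-h\beta/2}\begin{pmatrix}\cosh(\beta/2)&-h\sinh(\beta/2)\\-h^{-1}\sinh(\beta/2)&\cosh(\beta/2)\end{pmatrix}. \tag{23}$$

The vectors $x$ and $2\sinh(x\beta/2)$ lie in $\mathcal V$. Their coordinates are $(1,1)$ and

$$\big(2\sinh(\beta/2)\cosh(h\beta/2),\ 2h^{-1}\cosh(\beta/2)\sinh(h\beta/2)\big).$$

Write $\beta=ht$. All the estimates below are uniform for $|\beta|\le\varepsilon_n$. The $\mathcal V$-coordinates $(\xi_i/2,\upsilon_i)$ of $e_i$ have average $O_P(n^{-1/2})=o_P(h)$. It follows that

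$$D(-\beta)x=(1,\,1+t/2)+o(1)(1+|t|),\qquad\bar e_{\mathcal V}(\beta)=-ht(1,1)+o_P(h)(1+|t|). \tag{24}$$

Since $\tilde\beta=o_P(h)$, the $\mathcal V$-coordinates of $e_i(\tilde\beta)$ equal $(\xi_i/2,\upsilon_i)+o_P(1)$, uniformly in $i$. So the $\mathcal V$-block of $\tilde R$ is $\tilde R_{11}=I/4+o_P(1)$. For all $i$ with $\xi_i=1$, these coordinates take one common value $k_+=(1/2,0)^T+o_P(1)$.

Let $Y$ be the $n\times(m-2)$ matrix of the $\mathcal V^\perp$-coordinates of the $e_i$. Let $D_\perp(\beta)$ be the restriction of $D(\beta)$ to $\mathcal V^\perp$. The $i$th row of $Y$ vanishes when $\xi_i=-1$, so

$$\tilde R_{12}=n^{-1}k_+\iota^TYD_\perp(\tilde\beta),\qquad\tilde R_{22}=n^{-1}D_\perp(\tilde\beta)Y^TYD_\perp(\tilde\beta),\qquad\bar e_\perp(\beta)=n^{-1}D_\perp(\beta)Y^T\iota.$$

The $n_+\sim n/2$ nonzero rows of $Y$ are Gaussian, and $m/n\to0$. Therefore $Y^TY=\sigma^2n_+\{I+o_P(1)\}$ in spectral norm, and $|Y^T\iota|^2=\sigma^2n_+m\{1+o_P(1)\}$. Both $D_\perp(\beta)$ and $D_\perp(\tilde\beta)$ equal $I+o_P(1)$. We conclude that

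$$\Sigma:=\tilde R_{11}-\tilde R_{12}\tilde R_{22}^{-1}\tilde R_{21}=I/4+o_P(1),$$

$$\tilde R_{12}\tilde R_{22}^{-1}\bar e_\perp(\beta)=\frac mn\{1+o_P(1)\}k_+=h(5/2,0)^T+o_P(h).$$

In particular, $\tilde R$ is invertible with probability tending to one. Because $D(-\beta)x\in\mathcal V$, block inversion and (24) give

$$\begin{aligned}\tilde g_n(ht)&=n\{D(-\beta)x\}^T\Sigma^{-1}\{\bar e_{\mathcal V}(\beta)-\tilde R_{12}\tilde R_{22}^{-1}\bar e_\perp(\beta)\}\\&=-4nh\{t+5/2+t(1+t/2)+o_P(1)(1+t^2)\}\\&=-2nh\{(t+2)^2+1+o_P(1)(1+t^2)\}.\end{aligned}$$

Since $(t+2)^2+1\ge c(1+t^2)$, the first assertion follows. Any consistent sequence lies within some nonrandom $\varepsilon_n\to0$ of $\beta_0$ with probability tending to one, which gives the second. □

PROOF OF THE CLAIMS IN EXAMPLE 1. Use the basis $(\mathbf s,h\mathbf 1)$ again. By Lemma 2, $\tilde\beta=O_P(n^{-1/2})=o_P(h)$. Uniformly in $i$, the residual $e_i(\tilde\beta)$ has coordinates $(0,\{\xi_i+o_P(1)\}/h)$ for $i\le k$. By (23), it has coordinates $(\xi_i,0)+o_P(1)$ for $i>k$. As $k=nh^2$, we have $\tilde R=I+o_P(1)$ in this basis. In the original basis, $\operatorname{cond}(\tilde R)=O_P(h^{-2})=O_P(n^{1/2})$.

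Let $|ht|\le\varepsilon_n\to0$. Up to errors $o_P(1)(1+t^2)$, the subjects $i>k$ contribute $-2t-t^2/2$ to $\tilde g_n(ht)/(nh)$, by the computation leading to (24). The subjects $i\le k$ contribute $Z_n-t$, where $Z_n=(kh)^{-1}\sum_{i\le k}\xi_i\xrightarrow{d}N(0,1)$. On the event $Z_n<-5$,

$$\tilde g_n(ht)/(nh)\le-\tfrac12\{(t+3)^2+1\}+o_P(1)(1+t^2).$$

This event has positive limiting probability, so no sequence of roots is consistent. □
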